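\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\df}{\textit}
\newcommand{\bl}{B_l}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\no}{\overline}

\DeclareMathOperator{\lca}{lca}
\DeclareMathOperator{\var}{var}

\spnewtheorem*{corollary*}{Corollary}{\upshape\bfseries}{\itshape}
\spnewtheorem*{theorem*}{Theorem}{\upshape\bfseries}{\itshape}
\spnewtheorem*{remark*}{Remark}{\itshape}{\rmfamily}

\begin{document}

\title{Checking Tests for Read-Once Functions:\\
A Short Proof by Gate Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\authorrunning{\quad}
\titlerunning{\quad}

\maketitle

\begin{abstract}
Suppose that a Boolean function depends on $n$ variables and has a read-once
formula with gates of arity at most $l$, where $l \ge 3$. Chistikov proved
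that its values on any relevance hypercube set of dimension $l$ distinguish
it from all other functions having such formulae, so that $O(n^l)$ values
suffice. We give a short, self-contained proof of this theorem. We show that
a bottom gate of any alternative function passing the test can be factored
out of the target function too, and then replace this gate by one variable.
The argument needs no canonical trees and no analysis of their roots.

\keywords{read-once Boolean function, checking test, relevance hypercube,
separable set, teaching dimension}
\end{abstract}

\section{Introduction}
\label{s:intro}

Write $\bl$ for the set of Boolean functions of at most $l$ variables.
A \df{read-once function} over $\bl$ is one computed by a formula that has
gates from $\bl$ and uses each variable at most once. Let
$f(x_1, \ldots, x_n)$ be such a function, with all $n$ variables relevant.
A \df{checking test} for the \df{target} $f$ is a set
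$M \subseteq \{0,1\}^n$ on which no other read-once function
$g(x_1, \ldots, x_n)$ over $\bl$ agrees with $f$. The \df{alternative} $g$
need not depend on all the variables.

Let $T_{\bl}(f)$ be the least size of a checking test for $f$.
Chistikov~\cite{ch} proved that Voronenko's relevance hypercube
method~\cite{v07} yields a checking test for every $l \ge 3$ and every choice
of hypercubes. In particular, for $n \ge l$,
\begin{equation*}
    T_{\bl}(f) \le 2^l \cdot \binom{n}{l}.
\end{equation*}
The purpose of this paper is to give a simpler proof of the same theorem.

The proof in~\cite{ch} works from the top down. It colours the variables by
the root subtrees of $g$, determines how the colours can be arranged in the
tree of $f$, and builds recursively a set of variables on which the two roots
can be compared. It is written out for roots that are both prime of arity at
least three. For the other cases the reader is referred to the techniques
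of~\cite{v07}.

We work from the bottom up, and we start from the \emph{alternative}.
A bottom gate of $g$ involves at most $l$ variables, few enough to be examined
on a single hypercube. This locates the same gate in $f$
(Lemma~\ref{l:gate}). For a binary gate we must also check that its two
variables can be brought together in $f$ by associativity
(Lemmas~\ref{l:small} and~\ref{l:pull}). Contracting the common gate then
completes an induction on $n$. Everything used is proved below; citations
serve only to give credit.

\section{Background and Related Work}

Checking tests are essentially the teaching sequences of Goldman and
Kearns~\cite{gk}. For read-once functions the problem was posed by Voronenko,
who justified the hypercube method for $l = 2$ in~\cite{v02}. In~\cite{v07}
he did so for $l = 3, 4$, and for all $l$ provided that every $l$ variables
have a relevance hypercube. The case $l = 5$ is treated in~\cite{vc}.
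An account of these results and of their use in query learning is given
in~\cite{cv}. We know of no proof of the general theorem other than that
of~\cite{ch}. As noted there, the work of Bshouty, Hancock and
Hellerstein~\cite{bhh} gives tests of size $O(n^{l+1})$. The exponent $l$ is
optimal for the disjunction of $n$ variables~\cite{v07}.

Several of our ingredients are known. Proposition~\ref{p:extend} follows from
a theorem of Davies~\cite{davies}. Proposition~\ref{p:sep} is related to the
conservative sets of~\cite{ch}, and Proposition~\ref{p:isolate} is a variant
of a fact used in~\cite{ch,v07}. Lemma~\ref{l:split} takes its idea from
Lemma~3 of~\cite{ch}, but applies it in both directions between $f$ and $g$.
Testing one variable together with the inputs of a lower gate, as we do in
Lemma~\ref{l:small}, has a precedent in Lemma~6 of~\cite{ch}, where the size
of the tested set is bounded by counting colours. Finally, replacing a bottom
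gate by a new variable is a familiar device in learning read-once formulae;
see, e.\,g.,~\cite{gks}.

\section{Basic Definitions}
\label{s:def}

Fix $l \ge 3$; ``read-once'' will always mean ``read-once over $\bl$''. Bold
letters stand for sets of variables. A \df{subcube} is the set of input
vectors obtained by fixing some variables and leaving the others \df{free}.
The restriction of a function to a subcube is called its \df{projection}.
Projections of read-once functions are read-once. A function \df{depends} on
a variable, and the variable is \df{relevant}, if flipping this variable alone
can change the value. We write $\phi \simeq \psi$ if $\phi \oplus \psi$ is
constant.

A function that has at least two variables and depends on all of them is
\df{prime} if it cannot be written as $\phi(\psi(\by), \bz)$, where $\by$ and
$\bz$ partition its variables, $|\by| \ge 2$ and $|\bz| \ge 1$.
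Unlike~\cite{ch}, we count binary functions as prime.

A \df{tree} of a function is a read-once formula for it whose leaves are
literals and whose \df{gates} (internal nodes) are labeled with prime
functions of arity at most $l$. Every read-once function depending on all its
$n \ge 2$ variables has a tree. To obtain one, remove constants and irrelevant
inputs from a formula, absorb negations into the labels, and keep replacing
non-prime gates by two gates of smaller arity. Trees need not be unique, and
any one will do.

We identify a node $v$ with the function it computes and write $\var(v)$ for
the set of variables \df{below} $v$, i.\,e., in its subtree. By induction,
$v$ depends on all of them. A set $\bu$ \df{reaches} an input of a gate if
some variable of $\bu$ is below the corresponding child. A \df{transversal}
of a gate is a set formed by choosing one variable below each child.
A node $v$ \df{splits} $\bu$ if
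\begin{equation*}
    1 < |\bu \cap \var(v)| < |\bu|.
\end{equation*}
If $|\bu| \ge 2$ and no node splits $\bu$, then the variables of $\bu$ lie
below distinct children of their least common ancestor $\lca(\bu)$.

\section{The Relevance Hypercube Method}
\label{s:rhc}

Let $f$ depend on all its $n$ variables $\bx$. A \df{relevance hypercube} for
$\bu \subseteq \bx$ is a subcube with free variables $\bu$ on which $f$ depends
on each of them. If one exists, $\bu$ is called \df{separable} for $f$
(for this term see~\cite{chimev}). The empty set, all singletons and $\bx$
itself are separable. The set $\{y, z\}$ is not separable for
$(\no x \land y) \lor (x \land z)$.

A \df{relevance hypercube set} of dimension $l$ for $f$ is a set of vectors
that includes a relevance hypercube for every separable set of $l$ variables.
The method consists in using any such set as a test.

\begin{remark*}
This definition is meant for $n \ge l$. For $n < l$ we read it with $n$ in
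place of $l$, so that it requires the whole cube.
\end{remark*}

\section{Assumptions and Notation}
\label{s:pre}

Let $f$ and $g$ be functions of $\bx$, with $f$ depending on all of $\bx$.
A \df{witness} for $\bu \subseteq \bx$ is a subcube, of any dimension, on which
$f$ and $g$ coincide and depend on every variable of $\bu$. We say that $g$
\df{matches} $f$ if every set of at most $l$ variables that is separable for
$f$ has a witness. This is the property that our induction will preserve.

In Section~\ref{s:lemmas} we assume that $n \ge 2$, that $f$ and $g$ are
read-once, and that $g$ matches $f$. Singletons have witnesses, so $g$ also
depends on all of $\bx$. Fix a tree of $f$ and a tree of $g$. In the latter,
choose a gate all of whose children are leaves. It computes a function $k$ of
variables $\ba = \{a_1, \ldots, a_m\}$, where $2 \le m \le l$, and
\begin{equation}
\label{e:g}
    g = G\bigl(k(\ba),\, \bx \setminus \ba\bigr)
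\end{equation}
for some $G$. The lemmas will show that, for some $F$,
\begin{equation}
\label{e:f}
    f = F\bigl(k(\ba),\, \bx \setminus \ba\bigr).
\end{equation}
If $m = 2$, we write $x = a_1$ and $y = a_2$ and assume that $k = x \circ y$
with $\circ \in \{\land, \oplus\}$. This loses no generality: a variable can
be negated in $f$ and $g$ simultaneously, and a negation of $k$ can be
absorbed into $G$.

\section{Some Observations}

We begin with three elementary facts about a single function $\phi$ that
depends on all its variables.

\begin{proposition}
\label{p:extend}
    If a separable set $\bu$ does not contain all the variables, then
    $\bu \cup \{z\}$ is separable for some $z \notin \bu$.
\end{proposition}

\begin{proof}
Some assignment to the variables outside $\bu$ gives a projection $\psi$
depending on all of $\bu$. These outside variables are relevant, so not every
assignment gives $\psi$. Hence there are two assignments that differ in one
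variable $z$ and exactly one of which gives $\psi$. Leave $z$ free.
\qed
\end{proof}

\begin{proposition}
\label{p:sep}
    Suppose that, at each gate of a tree of $\phi$, the inputs reached by
    $\bu \ne \emptyset$ form a separable set for the label of the gate. Then
    $\bu$ is separable for $\phi$. This applies, in particular, if at each
    gate $\bu$ reaches at most one input or all of them, as every transversal
    does.
\end{proposition}

\begin{proof}
At each gate that has a reached input, take a relevance hypercube of the label
for the reached inputs. Every other child is a non-constant function of its
own variables; fix them so that it takes the value prescribed by the
hypercube. What remains is a read-once formula in the variables $\bu$ whose
gates depend on all their inputs. It therefore depends on all of $\bu$.
\qed
\end{proof}

\begin{proposition}
\label{p:isolate}
    Let $v$ be a gate with children $v_1, \ldots, v_r$ in a tree of $\phi$,
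    and let $w_i$ be a node in the subtree of $v_i$, $1 \le i \le r$. Suppose
    that, on a subcube $C$, the function $\phi$ depends on some variable below
    each $w_i$. Then the variables below none of the $w_i$ can be fixed
    within $C$ so that $\phi \simeq v$ and $v_i \simeq w_i$ for all $i$ on the
    resulting subcube.
\end{proposition}

\begin{proof}
For each $i$, take two vectors of $C$ that differ in one variable below $w_i$
and give different values to $\phi$. They also give different values to $w_i$,
$v_i$ and $v$. Fixing $\var(v_i) \setminus \var(w_i)$ as in these vectors makes
$v_i$ a non-constant function of the bit $w_i$. Fixing the variables outside
$\var(v)$ as in the first pair makes $\phi$ a non-constant function of the
bit $v$. The sets being fixed are disjoint, so these choices are compatible.
\qed
\end{proof}

\section{Auxiliary Lemmas}
\label{s:lemmas}

The assumptions of Section~\ref{s:pre} are now in force. The first lemma
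carries information from either tree to the other.

\begin{lemma}
\label{l:split}
    Let $\bu$ be a transversal of a gate in one of the two trees. If this is
    the tree of $g$, assume also that $\bu$ is separable for $f$. Then no node
    of the other tree splits $\bu$.
\end{lemma}

\begin{proof}
The set $\bu$ is separable for $f$, by assumption or by
Proposition~\ref{p:sep}. Since $|\bu| \le l$, it has a witness. Apply
Proposition~\ref{p:isolate} to this witness, the gate and the leaves of $\bu$.
We obtain a common projection of $f$ and $g$, in the variables $\bu$, that
equals the label of the gate up to negations of the inputs and the output.
This projection is prime, whereas a node splitting $\bu$ would decompose it.
\qed
\end{proof}

\noindent
Next we find the gate $k$ in the tree of $f$.

\begin{lemma}
\label{l:gate}
    The set $\ba$ is a transversal of a gate $v$ in the tree of $f$. Let $v_i$
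    be the child of $v$ with $a_i \in \var(v_i)$. Then
    \begin{equation*}
        v \simeq k(P_1, \ldots, P_m),
    \end{equation*}
    where $P_i \simeq v_i$ and the function $a_i$ is a projection of $P_i$.
    If $m \ge 3$, then $P_i = a_i$ for all $i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:split}, the chosen gate of $g$ splits no transversal from the
tree of $f$. In other words,
\begin{equation}
\label{e:two}
    \text{if such a transversal has two variables in $\ba$,
    it is contained in $\ba$.}
\end{equation}
So whenever $\ba$ reaches two inputs of a gate of $f$, it reaches all of them.
By Proposition~\ref{p:sep}, $\ba$ is separable for $f$. Now
Lemma~\ref{l:split} applies in the opposite direction and shows that the
variables of $\ba$ lie below distinct children of $v = \lca(\ba)$ in the tree
of $f$. They reach all inputs of $v$, so they form a transversal.

Apply Proposition~\ref{p:isolate} to a witness for $\ba$, the gate $v$ and the
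leaves of $\ba$. This gives a subcube $H$ with free variables $\ba$ on which
$v_i \simeq a_i$ and $v \simeq f = g$. In particular, $g$ is not constant
on $H$, so $g \simeq k$ on $H$ by~\eqref{e:g}. Let $P_i$ be whichever of $v_i$
and $\no{v_i}$ equals $a_i$ on $H$, and write $v = k'(P_1, \ldots, P_m)$.
Restricting this identity to $H$ gives $k' \simeq k$.

Finally, let $m \ge 3$. Replacing $a_i$ in $\ba$ by another variable below
$v_i$ would give a transversal violating~\eqref{e:two}. Hence
$\var(v_i) = \{a_i\}$ and $P_i = a_i$.
\qed
\end{proof}

\noindent
This proves~\eqref{e:f} for $m \ge 3$. In the rest of the section $m = 2$, so
$v \simeq P_1 \circ P_2$, and we study the path from $y$ to $v$ in the tree
of $f$. Write a gate lying strictly between $y$ and $v$ as
\begin{equation}
\label{e:w}
    w = h(w_1, \ldots, w_r), \qquad y \in \var(w_1).
\end{equation}
For $c \in \{0, 1\}$, let $h_c$ be $h$ with its first input set to $c$, and let
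$S_c \subseteq \{2, \ldots, r\}$ be the set of inputs relevant to $h_c$. Form
$\bz_c$ by choosing one variable below each $w_i$ with $i \in S_c$.

\begin{lemma}
\label{l:small}
    For every gate~\eqref{e:w} and every $c$, the set $\bz_c \cup \{x, y\}$
    has a witness.
\end{lemma}

\begin{proof}
Since $h_0 \ne h_1$, the inputs outside $S_c \cup \{1\}$ can be fixed so that
$h$ still depends on its first input. This does not affect $h_c$, so both
$S_c \cup \{1\}$ and $S_c$ are separable for $h$. The sets
$\bz_c \cup \{x, y\}$ and $\bz_c \cup \{x\}$ reach at most one input of each
gate other than $w$ and the binary gate $v$. By Proposition~\ref{p:sep}, both
are separable for $f$. It remains to prove that $|\bz_c| \le l - 2$.

Suppose not. Then $r = l$ and $\bz_c \cup \{y\}$ is a transversal of $w$. By
Lemma~\ref{l:split}, its $l$ variables lie below distinct children of a gate
of $g$. No gate has more than $l$ children, so they form a transversal of this
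gate. In the tree of $g$, the parent of $y$ has only $x$ and $y$ below it, so
$\bz_c \cup \{x\}$ is a transversal of the same gate. This set is separable
for $f$. But $w$ splits it, because $|\bz_c| = l - 1 \ge 2$ and
$x \notin \var(w)$. This contradicts Lemma~\ref{l:split}.
\qed
\end{proof}

\begin{lemma}
\label{l:pull}
    There are functions $Q_1$ and $Q_2$, depending on neither $x$ nor $y$,
    such that $P_1 = x \circ Q_1$ and $P_2 = y \circ Q_2$.
\end{lemma}

\begin{proof}
By symmetry, it is enough to treat $P_2$. For any function $\phi$, put
\begin{equation*}
    \phi^* =
    \begin{cases}
        \phi|_{y = 0} & \text{if $\circ$ is $\land$,} \\
        \phi|_{y = 0} \oplus \phi|_{y = 1} & \text{if $\circ$ is $\oplus$.}
    \end{cases}
\end{equation*}
We need $P_2^* = 0$ in the first case and $P_2^* = 1$ in the second. Since $y$
is a projection of $P_2$, it suffices to show that $P_2^*$ is constant. We
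prove by induction that $w^*$ is constant for every node $w$ on the path from
the leaf of $y$ up to $v_2$. This is clear for the leaf, so consider a
gate~\eqref{e:w} with $w_1^*$ constant.

For a value of $c$ to be chosen below, let $C$ be the witness given by
Lemma~\ref{l:small}. Apply Proposition~\ref{p:isolate} to $C$, the gate $v$,
the leaf of $x$ and the node $w$. On the resulting subcube,
\begin{equation*}
    g = f \simeq (x \oplus \sigma) \circ (w \oplus \tau)
\end{equation*}
for some constants $\sigma, \tau$. By~\eqref{e:g}, this function depends on
$x$ and $y$ only through $x \circ y$. If $\circ$ is $\land$, setting $y = 0$
must make $x$ irrelevant, so $w^* = \tau$. If $\circ$ is $\oplus$, flipping
both $x$ and $y$ must preserve the value, so $w^* = 1$. No variable below $w$
was fixed in passing to this subcube, so in both cases $w^*$ is constant on
all of $C$.

The functions $w_2, \ldots, w_r$ have disjoint sets of variables, and $w_i$ is
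not constant on $C$ for $i \in S_c$. Hence the values of $(w_2, \ldots, w_r)$
on $C$ form a subcube $D$ in which all inputs from $S_c$ are free.

If $\circ$ is $\land$, choose $c = w_1^*$. Then $w^* = h_c(w_2, \ldots, w_r)$,
so $h_c$ is constant on $D$. All its relevant inputs are free in $D$, so it is
constant everywhere, and so is $w^*$.

If $\circ$ is $\oplus$, choose $c$ with $|S_c| \ge |S_{1 - c}|$. Here
$w_1^* = 1$, because $w_1$ depends on $y$. Thus
$w^* = (h_0 \oplus h_1)(w_2, \ldots, w_r)$, and $h_0 \simeq h_1$ on $D$.
On $D$, the function $h_c$ depends on all inputs from $S_c$, hence so does
$h_{1 - c}$. By the choice of $c$, it follows that $S_{1 - c} = S_c$. So all
relevant inputs of $h_0 \oplus h_1$ are free in $D$, and again $w^*$ is
constant.
\qed
\end{proof}

\section{Main Theorem}
\label{s:th}

\begin{theorem*}
    Let $l \ge 3$, and let $f$ be a read-once function over $\bl$ with no
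    irrelevant variables. Then every relevance hypercube set of dimension $l$
    for $f$ is a checking test for $f$.
\end{theorem*}

\begin{proof}
Let a read-once function $g$ agree with $f$ on such a set $M$. By
Proposition~\ref{p:extend}, every separable set of at most $l$ variables
extends to a separable set of exactly $\min(l, n)$ variables. The hypercube
that $M$ contains for the larger set is a witness for the smaller one. Thus
$g$ matches $f$.

We prove by induction on $n$ that a read-once function $g$ matching $f$ is
equal to $f$. For $n \le 1$, a witness for $\bx$ is the whole cube. Let
$n \ge 2$, and use the notation of Section~\ref{s:pre}. By Lemmas~\ref{l:gate}
and~\ref{l:pull}, the tree of $f$ has a gate $v$ with $\ba \subseteq \var(v)$
such that
\begin{equation*}
    v \simeq k(\ba) \quad \text{if } m \ge 3,
    \qquad
    v \simeq (x \circ y) \circ (Q_1 \circ Q_2) \quad \text{if } m = 2.
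\end{equation*}
In both cases~\eqref{e:f} holds, and $F$ depends on all its $n - m + 1$
variables because $f$ does.

Fix $a_2, \ldots, a_m$ so that $k$ becomes a literal of $a_1$. Negating $k$
and the first arguments of $F$ and $G$ if necessary, assume that this literal
is $a_1$. Then $F(a_1, \bx \setminus \ba)$ and $G(a_1, \bx \setminus \ba)$ are
projections of $f$ and $g$, so they are read-once.

Let $\bu$ be separable for $F$, with $|\bu| \le l$. Then $\bu$ is separable
for $f$, so it has a witness $C$ for the pair $f, g$. The map
\begin{equation*}
    (\ba,\, \bx \setminus \ba) \mapsto (k(\ba),\, \bx \setminus \ba)
\end{equation*}
takes $C$ onto a subcube. By~\eqref{e:g} and~\eqref{e:f}, on this subcube $F$
and $G$ coincide and depend on all of $\bu$. Hence $G$ matches $F$.
By induction $G = F$, and so $g = f$.
\qed
\end{proof}

\noindent
Taking one hypercube for each separable set of $l$ variables gives the bound
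from the introduction.

\begin{corollary*}
    If $f$ is read-once over $\bl$ and depends on all its $n \ge l \ge 3$
    variables, then $T_{\bl}(f) \le 2^l \cdot \binom{n}{l}$.
\end{corollary*}

\section{Discussion}

The main obstacle identified in~\cite{ch} is that some sets of variables have
no relevance hypercube. In particular, a transversal of a gate of $g$ is not
known in advance to be separable for $f$, so the test might never examine it.
At the root of $g$, finding a suitable transversal takes the colouring lemmas
and the recursive construction of~\cite{ch}. A bottom gate has only one
transversal, and its separability follows at once from~\eqref{e:two}. This is
the source of the simplification. Moreover, since the induction compares
functions and not their trees, we need neither gates of unbounded arity nor
Kuznetsov's uniqueness theorem~\cite{kuzn}.

The proof also shows why dimension $l$ is enough. The only set we test that
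could have had $l + 1$ variables is $\bz_c \cup \{x, y\}$, and exchanging $x$
for $y$ in the tree of $g$ excludes this possibility. This step of
Lemma~\ref{l:small} is also the only place where the assumption $l \ge 3$ is
used.

\begin{thebibliography}{99}

\bibitem{bhh}
Bshouty, N.\,H., Hancock, T.\,R., Hellerstein, L.:
Learning Boolean read-once formulas over generalized bases.
Journal of Computer and System Sciences 50(3), 521--542 (1995)

\bibitem{chimev}
Chimev, K.:
Separable Sets of Arguments of Functions.
MTA SzTAKI Tanulm\'anyok 180 (1986)

\bibitem{ch}
Chistikov, D.\,V.:
Checking tests for read-once functions over arbitrary bases.
In: Computer Science -- Theory and Applications (CSR 2012).
Springer, Heidelberg (2012). arXiv:1203.0631

\bibitem{cv}
Chistikov, D.\,V., Voronenko, A.\,A.:
Learning read-once functions using subcube identity queries.
arXiv:1007.1073 (2010)

\bibitem{davies}
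Davies, R.\,O.:
Two theorems on essential variables.
Journal of the London Mathematical Society 41(2), 333--335 (1966)

\bibitem{gk}
Goldman, S.\,A., Kearns, M.\,J.:
On the complexity of teaching.
Journal of Computer and System Sciences 50(1), 20--31 (1995)

\bibitem{gks}
Goldman, S.\,A., Kearns, M.\,J., Schapire, R.\,E.:
Exact identification of read-once formulas using fixed points of amplification
functions. SIAM Journal on Computing 22(4), 705--726 (1993)

\bibitem{kuzn}
Kuznetsov, A.\,V.:
On read-once switching circuits and read-once compositions of functions in the
algebra of logic. Trudy Matematicheskogo Instituta Steklova 51, 186--225 (1958)
(in Russian)

\bibitem{v02}
Voronenko, A.\,A.:
On checking tests for read-once functions.
In: Matematicheskie Voprosy Kibernetiki, vol.~11, pp.~163--176.
Fizmatlit, Moscow (2002) (in Russian)

\bibitem{v07}
Voronenko, A.\,A.:
Recognizing the nonrepeating property in an arbitrary basis.
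Computational Mathematics and Modeling 18(1), 55--65 (2007)

\bibitem{vc}
Voronenko, A.\,A., Chistikov, D.\,V.:
On testing read-once Boolean functions in the basis $B_5$.
In: Proceedings of the XVII International Workshop ``Synthesis and complexity
of control systems'', pp.~24--30. Novosibirsk (2008) (in Russian)

\end{thebibliography}

\end{document}
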